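# A Short Proof of Epi-convergence for Approximate Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Summary.** A stochastic program is usually solved by replacing the probability in its objective with a discrete one. For a nonnegative normal integrand on a separable metric space, Choirat, Hess and Seri stated that the approximate objectives epi-converge almost surely when two scalar conditions hold on a dense set. One is a lim inf condition on the Lipschitz approximations of the integrand, and the other is a lim sup condition on the integrand itself. Their proof uses the second condition outside the dense set, and we show that the statement as printed is false. When that condition holds everywhere, or just at the points where their proof uses it, we derive the theorem from one chain of inequalities and Fatou's lemma. We also determine exactly for which limit objectives and dense sets the printed statement is valid.

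## 1 Introduction

Many problems of Stochastic Programming and Statistics ask for the minimum of a mean functional

$$\phi(x)=\mathbb{E}g(Y,x)=\int_{\mathbf Y} g(y,x)\,\mathbb{P}(dy),\qquad x\in\mathbf X .$$

In computations, $\mathbb P$ is replaced by a discrete and possibly random probability $\mathbb P_n$, coming from a sample, a low discrepancy point set or a quadrature rule. The function actually minimized is then

$$h_n(x)=\mathbb{E}_n g(Y,x)=\int_{\mathbf Y} g(y,x)\,\mathbb{P}_n(\omega,dy).$$

The usual way to justify this substitution is to prove that $h_n$ epi-converges to $\phi$ for almost every $\omega$ (see [2] for the consequences on minimizers).

This was done for independent samples in [1], for pairwise independent samples in [7], and for stationary ergodic sequences in [9]. Theorem 1 of Choirat, Hess and Seri [4] treats different schemes at once, since it only makes assumptions on certain scalar integrals. The approach was developed in [8], and extended to varying integrands in [5].

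The proof in [4] forms the Lipschitz approximations of $g$, of $h_n$ and of $\phi$. It takes from [7] their regularity and convergence properties, their measurability, and a formula expressing epi-limits through them. Two inequalities are then proved on a dense set and extended by continuity. The treatment in [5] also draws on [7]. It reworks the argument of [8] for the lower bound and refers to [8] for the upper bound.

The proof below needs none of these auxiliary results. It rests on one observation: the Lipschitz approximation of order $k$, evaluated at a single point $z$, is a lower bound for $g+1/k$ on the whole ball of center $z$ and radius $1/k^2$. The hypotheses therefore bound the infimum of $h_n$ on this ball from both sides, and it only remains to shrink the ball.

The other ingredients are classical. Infima over small balls go back to Wald [10]. Countably many balls, and countably many points adapted to the epigraph of $\phi$, are the tools of [1, 9]. Those arguments apply a limit theorem to the infimum of $g(y,\cdot)$ on a ball, which is not among the hypotheses of [4]. Our last step is the usual proof that Lipschitz approximations converge, carried out at a moving point. The contribution here is the pairing of the order with the radius, which makes the direct argument available under the hypotheses of [4].

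The statement of [4, Theorem 1] needs one correction. Its lim sup condition is printed for the points of an arbitrary dense set, but is applied in the proof at other points. Read literally, the theorem is false (Example 1). Our Theorem 1 contains the statement that the proof in [4] establishes (Remark 1). It also gives the printed statement for every limit objective and dense set for which that statement is valid (Proposition 1).

Section 2 fixes the definitions and Section 3 states the results. Section 4 considers asymptotically mean stationary data. All proofs are in Section 5.

## 2 Preliminaries on Epi-convergence

Let $(\mathbf X,d)$ be a metric space, and let $B(x,r)$ be the open ball of center $x$ and radius $r$. For functions $h_n:\mathbf X\to\overline{\mathbb R}$, set

$$\operatorname{epi-lim\,inf} h_n(x)=\sup_{r>0}\ \liminf_{n}\ \inf_{B(x,r)}h_n, \tag{1}$$

$$\operatorname{epi-lim\,sup} h_n(x)=\sup_{r>0}\ \limsup_{n}\ \inf_{B(x,r)}h_n. \tag{2}$$

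The sequence *epi-converges* to $\phi$ when both functions equal $\phi$ on $\mathbf X$. For $D\subset\mathbf X$, with $\inf\emptyset=+\infty$, we also set

$$\phi_D(x)=\sup_{r>0}\ \inf_{B(x,r)\cap D}\phi. \tag{3}$$

The balls in these formulas need not be centered at $x$. Each right-hand side has the form $\sup_r F(B(x,r))$, where $F(B)$ increases as $B$ decreases. If $B_k$ are open sets containing $x$ whose diameters tend to $0$, then

$$\lim_k F(B_k)=\sup_{r>0}F(B(x,r)). \tag{4}$$

Indeed, each $B_k$ contains some $B(x,r)$, and each $B(x,r)$ contains $B_k$ for all large $k$.

## 3 Main Results

From now on $\mathbf X$ is a separable metric space, $\mathbb P$ is a Borel probability on a metric space $\mathbf Y$, and $(\Omega,\mathcal A,\mathbb Q)$ is a probability space. The words "almost surely" and "negligible" refer to $\mathbb Q$. The functions $\phi$ and $h_n$ are those of the Introduction, and $\omega$ is omitted from the notation. The *Lipschitz approximation* of order $k$ of $g$ is

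$$g^k(y,z)=\inf_{u\in\mathbf X}\{g(y,u)+k\,d(z,u)\}. \tag{5}$$

**Hypothesis 1:** $g:\mathbf Y\times\mathbf X\to[0,+\infty]$ is a normal integrand. That is, $g$ is $\mathcal B(\mathbf Y)\otimes\mathcal B(\mathbf X)$-measurable, and $g(y,\cdot)$ is lower semi-continuous (lsc) for $\mathbb P$-almost every $y$.

**Hypothesis 2:** Each $\mathbb P_n(\omega,\cdot)$ is a probability on $\mathbf Y$ with finite support.

**Hypothesis 3:** $\mathbf X^*$ is dense in $\mathbf X$ and, for each $z\in\mathbf X^*$ and each integer $k\ge1$,

$$\liminf_n \mathbb E_n g^k(Y,z)\ge\mathbb E g^k(Y,z)\quad\text{almost surely.}$$

**Hypothesis 4 (on a set $D\subset\mathbf X$):** For each $u\in D$,

$$\limsup_n \mathbb E_n g(Y,u)\le\mathbb E g(Y,u)\quad\text{almost surely.}$$

The exceptional sets may depend on $z$, $k$ and $u$. Hypothesis 3 presupposes that $\mathbb E g^k(Y,z)$ is defined, that is, that $g^k(\cdot,z)$ is measurable for the completion of $\mathbb P$ (see however Remark 2). In [4], Hypotheses 3 and 4 are written as equalities, and $\phi\not\equiv+\infty$ is assumed. We need neither restriction.

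**Theorem 1.** *Let $\mathbf X$ be a separable metric space. Assume Hypotheses 1, 2 and 3, and Hypothesis 4 on a set $D$. Then there is a negligible set $N$ such that, for all $\omega\notin N$ and all $x\in\mathbf X$,*

$$\phi(x)\le\operatorname{epi-lim\,inf}h_n(x)\le\operatorname{epi-lim\,sup}h_n(x)\le\phi_D(x). \tag{6}$$

*In particular, if $D=\mathbf X$, or more generally if $\phi_D\le\phi$, then $h_n$ epi-converges to $\phi$ for every $\omega\notin N$.*

*Remark 1.* By (3), the condition $\phi_D\le\phi$ holds when $D$ contains $\{\phi<+\infty\}$, and when $D$ is dense and $\phi$ is continuous. It also holds when $D$ is the set of points at which the proof in [4] invokes Hypothesis 4.

The statement printed in [4] takes $D=\mathbf X^*$ with no further condition. This is not sufficient, even for a bounded integrand on compact spaces.

*Example 1.* Let $\mathbf X=\mathbf Y=[0,1]$, let $\mathbf X^*$ be the set of rationals in $(0,1]$, and put

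$$g(y,x)=\mathbf 1_{\{x\ne y\}},\qquad \mathbb P=\delta_0,\qquad \mathbb P_n=\frac1n\sum_{i=1}^n\delta_{1/i}.$$

The function $g$ is lsc, and $g^k(y,x)=\min\{1,k|x-y|\}$ is continuous in $y$. Hence $\mathbb E_ng^k(Y,x)\to\mathbb Eg^k(Y,x)$ for all $x$ and $k$. Moreover, $1-1/n\le h_n\le1$ and $\phi(x)=\mathbf 1_{\{x\neq0\}}$, so $h_n\to\phi$ on $\mathbf X^*$. Hypotheses 3 and 4 thus hold on $\mathbf X^*$ with equality. Yet $h_n$ epi-converges to the constant $1$, while $\phi(0)=0$.

The same example applies to Theorem 3.2 in the version of [5] cited below, which also imposes the lim sup condition on an arbitrary countable dense set. Our description of the proof in [8] relies on [5], and we make no claim about the exact hypotheses of [8].

No condition on $\phi$ and $\mathbf X^*$ weaker than the one in Theorem 1 can repair the printed statement.

**Proposition 1.** *Let $D=\mathbf X^*$ be dense in the separable metric space $\mathbf X$. Let $\phi:\mathbf X\to[0,+\infty]$ be lsc and not identically $+\infty$. The following are equivalent:*

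*(i) $\phi_D\le\phi$.*

*(ii) Whenever $\mathbf Y,\mathbb P,(\mathbb P_n),g$ satisfy $\mathbb Eg(Y,\cdot)=\phi$, Hypotheses 1 and 2, and Hypotheses 3 and 4 on $\mathbf X^*$ with equality, $h_n$ epi-converges to $\phi$ almost surely.*

*Remark 2.* If $g^k(\cdot,z)$ is not known to be measurable, Theorem 1 remains true with $\mathbb Eg^k(Y,z)$ read as an outer integral.

*Remark 3.* Two substitutes for nonnegativity are proposed, without proof, in [4, Remark 1]. In discussing them, we assume that the finite sums $\mathbb E_n$ never involve $\infty-\infty$.

(a) Theorem 1 remains true if $g(y,u)\ge-\beta(y)-a\,d(u,x_0)$ for $\mathbb P$-almost every $y$ and all $u$, where $\beta$ is integrable, $a>0$ and $x_0\in\mathbf X$. Hypothesis 3 is then needed only for $k>a$.

(b) Suppose only that each point has an open neighborhood $W$ on which $g$ has an integrable minorant depending on $y$ alone. Theorem 1 remains true if Hypothesis 3 is imposed on each restriction of $g$ to $\mathbf Y\times W$, with the infimum in (5) taken over $W$. Without this change it can fail.

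## 4 An Application to ams Sequences

Ergodic theorems apply to each $u$ separately, so they are well suited to checking Hypothesis 4 on all of $\mathbf X$. We illustrate this with the application considered in [4].

Let $T:\Omega\to\Omega$ be measurable. Suppose that $\mathbb Q$ is *asymptotically mean stationary* (ams), which means that

$$\overline{\mathbb Q}(A)=\lim_n\frac1n\sum_{j=0}^{n-1}\mathbb Q(T^{-j}A)$$

exists for all $A\in\mathcal A$. Then $\overline{\mathbb Q}$ is a $T$-invariant probability [6]. By its definition, it agrees with $\mathbb Q$ on every $A\in\mathcal A$ such that $T^{-1}A=A$. Given a measurable map $Y_0:\Omega\to\mathbf Y$, put $Y_i=Y_0\circ T^i$. Let $\mathbb P$ be the law of $Y_0$ under $\overline{\mathbb Q}$, and let $\mathbb P_n=\frac1n\sum_{i=1}^n\delta_{Y_i}$.

**Corollary 1.** *Let $\mathbf X$ be a Suslin metric space (for instance, a complete separable one), let $\overline{\mathbb Q}$ be ergodic, and let $g$ satisfy Hypothesis 1. Suppose that $g(Y_i,x)<+\infty$ almost surely whenever $i\ge1$ and $\phi(x)<+\infty$. Then $\frac1n\sum_{i=1}^n g(Y_i,\cdot)$ epi-converges to $\phi$, $\mathbb Q$-almost surely.*

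The Suslin and finiteness assumptions do not appear in [4, Corollary 1]. The first is used only to make $g^k$ measurable. The second is automatic if $g$ is finite or $\mathbb Q$ is stationary, but it cannot be dropped. For the deterministic sequence $Y_1=1$, $Y_2=Y_3=\dots=0$, with $g(0,\cdot)=0$ and $g(1,\cdot)=+\infty$, one has $h_n\equiv+\infty$ and $\phi\equiv0$.

## 5 Proofs

**Proof of Theorem 1.** As a subset of a separable metric space, $\mathbf X^*$ has a countable dense subset $S$, and $S$ is dense in $\mathbf X$. Let $z\in S$, $k\ge1$ and $B=B(z,1/k^2)$. Then, almost surely,

$$\mathbb Eg^k(Y,z)-\frac1k\ \le\ \liminf_n\,\inf_B h_n\ \le\ \limsup_n\,\inf_B h_n\ \le\ \inf_{B\cap D}\phi. \tag{7}$$

For the first inequality, (5) gives $g^k(y,z)-1/k\le g(y,u)$ for all $y$ and all $u\in B$. Hence $\mathbb E_ng^k(Y,z)-1/k\le\inf_Bh_n$, and Hypothesis 3 applies. The last inequality is trivial if $B\cap D=\emptyset$. Otherwise, take a minimizing sequence $(u_j)$ for $\phi$ in $B\cap D$, note that $\inf_Bh_n\le h_n(u_j)$, and apply Hypothesis 4 at each $u_j$. Let $N$ be the union of the exceptional sets in (7) over the countably many pairs $(z,k)$.

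Fix $\omega\notin N$ and $x\in\mathbf X$, and choose $z_k\in S$ with $d(z_k,x)<1/k^2$. Write (7) for the balls $B(z_k,1/k^2)$, which contain $x$, and let $k\to\infty$. By (4), the last three terms of (7) converge to the last three terms of (6).

It remains to treat the first term. Let $y$ be such that $g(y,\cdot)$ is lsc, and let $t<g(y,x)$ be real. Choose $r>0$ such that $g(y,\cdot)\ge t$ on $B(x,r)$. Separating in (5) the points inside and outside this ball, and using $g\ge0$ for the latter, we get

$$g^k(y,z_k)\ge\min\{t,\ kr-1/k\}. \tag{8}$$

Thus $\liminf_kg^k(y,z_k)\ge g(y,x)$ for $\mathbb P$-almost every $y$. Fatou's lemma gives $\liminf_k\mathbb Eg^k(Y,z_k)\ge\phi(x)$, which proves (6). ∎

The remaining proofs concern the complements, and play no part in the argument above.

**Proof of Proposition 1.** Theorem 1 shows that (i) implies (ii).

For the converse, note that $\phi_D$ is lsc. Indeed, if $\phi_D(x)>t$, then $\inf_{B(x,r)\cap D}\phi>t$ for some $r$, and so $\phi_D>t$ on $B(x,r)$. Also, $\phi\le\phi_D$ because $\phi$ is lsc, and equality holds on $D$ by (3). Take

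$$\mathbf Y=\{0,1\},\qquad g(0,\cdot)=\phi,\qquad g(1,\cdot)=\phi_D,\qquad\mathbb P=\delta_0,\qquad \mathbb P_n=\delta_{n\bmod 2}.$$

Hypotheses 1 and 2 hold. Hypothesis 3 holds with equality since $g^k(0,\cdot)\le g^k(1,\cdot)$. Hypothesis 4 holds on $D$ with equality since $h_n=\phi$ there. The sequence $h_n$ alternates between $\phi$ and the larger lsc function $\phi_D$, so its upper epi-limit is $\phi_D$. Hence (ii) forces $\phi_D=\phi$. ∎

**Proof of Remark 1.** Only the last assertion needs an argument. The proof in [4] invokes Hypothesis 4 at points $u=u(z,p,k)$, for $z\in\mathbf X^*$ and $p,k\ge1$, chosen so that

$$\phi(u)+k\,d(z,u)\le\inf_{v\in\mathbf X}\{\phi(v)+k\,d(z,v)\}+1/p.$$

Let $\phi(x)<+\infty$. Choose $z_k\in\mathbf X^*$ with $d(z_k,x)<1/k^2$, and put $u_k=u(z_k,k,k)$. Taking $v=x$ gives $\phi(u_k)+k\,d(z_k,u_k)\le\phi(x)+2/k$. Since $\phi\ge0$, it follows that $u_k\to x$ and $\phi(u_k)\le\phi(x)+2/k$. Therefore $\phi_D(x)\le\phi(x)$. ∎

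**Proof of Remark 2.** The measurability of $g^k$ was used only in Fatou's lemma. Apply that lemma instead to measurable majorants of $g^k(\cdot,z_k)$ whose integrals are at most the outer integrals plus $1/k$. ∎

**Proof of Remark 3.** (a) Nonnegativity was used only in (8) and in Fatou's lemma. Put $b(y)=\beta(y)+a\,(d(x,x_0)+1)$. Since $d(z_k,x)<1$, for $\mathbb P$-almost every $y$ and all $u$ we have

$$g(y,u)+k\,d(z_k,u)\ge-b(y)+(k-a)\,d(z_k,u).$$

For $k>a$, the functions $g^k(\cdot,z_k)$ therefore have the integrable minorant $-b$. Moreover, (8) holds with $kr-1/k$ replaced by $-b(y)+(k-a)(r-1/k^2)$, which still tends to $+\infty$.

(b) Cover $\mathbf X$ by countably many of the sets $W$, and apply (a) in each of them. This suffices because (1)–(3) are local.

To see that the change is needed, take $\mathbf X=\mathbb R$, $\mathbf Y=\{0,1\}$, $g(y,x)=y-x^2$, $\mathbb P=\delta_1$ and $\mathbb P_n=\delta_{n\bmod2}$. Then $g^k\equiv-\infty$, and Hypotheses 3 and 4 hold everywhere with equality. However, the lower epi-limit is $-x^2$, while $\phi(x)=1-x^2$. ∎

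**Proof of Corollary 1.** Let $f:\mathbf Y\to[0,+\infty)$ be Borel and $\mathbb P$-integrable. By Birkhoff's ergodic theorem, the event

$$\mathbb E_nf(Y)\to\mathbb Ef(Y) \tag{9}$$

has $\overline{\mathbb Q}$-probability one. This event is invariant because $f$ is finite, so it also has $\mathbb Q$-probability one.

If $\phi(u)<+\infty$, apply (9) to the function $f$ equal to $g(\cdot,u)$ where this is finite, and to $0$ elsewhere. Then $\mathbb Ef(Y)=\phi(u)$, and the finiteness assumption gives $\mathbb E_nf(Y)=h_n(u)$ almost surely. This proves Hypothesis 4 at $u$. That hypothesis is trivial if $\phi(u)=+\infty$, so it holds on $\mathbf X$.

For Hypothesis 3 we use the projection theorem [3, Theorem III.23]: if $\mathbf X$ is Suslin, the projection on $\mathbf Y$ of a set in $\mathcal B(\mathbf Y)\otimes\mathcal B(\mathbf X)$ is measurable for the completion of $\mathbb P$. By (5), each set $\{g^k(\cdot,z)<t\}$ is such a projection. Hence there is a Borel function $f$ with $0\le f\le g^k(\cdot,z)$ everywhere and $f=g^k(\cdot,z)$ $\mathbb P$-almost everywhere. Applying (9) to $\min\{f,m\}$ for $m=1,2,\dots$ gives, almost surely,

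$$\liminf_n\mathbb E_ng^k(Y,z)\ge\sup_m\mathbb E\min\{f(Y),m\}=\mathbb Eg^k(Y,z).$$

Theorem 1 with $D=\mathbf X$ completes the proof. ∎
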